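# On Measurement Selection in Phase-only Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ng proved that if the phases of some linear measurements determine a signal in $\mathbb{C}^d$ up to a positive scalar, then $2d-1$ of these measurements already do. We study how many measurements must be kept, in the worst case, to recover a whole set of signals. For a fixed number $N$ of signals the answer is $Nd/(1-2^{-N})+O_N(1)$, and for two signals it is exactly $\lfloor 8d/3\rfloor-2$ when $d\ge2$. For a subspace of fixed dimension $k\ge2$ it is $\Theta_k(d^{2k-2})$. For a hyperplane it is $2^{\Theta(d)}$, although for the whole space it is only $d^2$. The lower bounds for proper subspaces use the convention that a zero measurement is observed as zero. We extend the asymptotic results for fixed $N$ and fixed $k$ to affine measurements.

## 1 Introduction

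Let $x\in\mathbb{C}^d$ be a signal, where $d\ge2$, and let $A\in\mathbb{C}^{m\times d}$ be a measurement matrix. In phase-only reconstruction one observes $\mathrm{sign}(Ax)$, where $\mathrm{sign}(z)=z/|z|$ for $z\ne0$ and $\mathrm{sign}(0)=0$. Following Chen and Ng [4], we write the set of recoverable signals as

$$\mathbb{W}_A=\{x\in\mathbb{C}^d:\ \mathrm{sign}(Ay)=\mathrm{sign}(Ax)\text{ implies } y=tx\text{ for some }t>0\}.$$

The problem goes back to work on Fourier phase by Hayes, Lim and Oppenheim [10], and has returned in compressed sensing [12]. Chen and Ng [4] developed a theory for arbitrary matrices. They showed that $2d-1$ generic rows recover generic signals, and that the least number of rows recovering all signals lies between $2d$ and $4d-2$. The latter problem is equivalent to phase retrieval by an observation of Bandeira et al. [1, Theorem 5] (see Lemma 2), so that number is $4d-O(\log d)$ [5, 11].

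Those results concern the design of $A$. Chen and Ng also proved a selection theorem [4, Theorem 8]: for any $A$ and any $x\in\mathbb{W}_A$, at most $2d-1$ rows of $A$ suffice to recover $x$. They compared it with the fact that a uniquely solvable linear system contains $d$ equations with the same solution. For a linear system, however, the same $d$ rows serve every signal. It is natural to ask how far the phase-only theorem can be improved in this direction. We know of no earlier study of this question.

Let $A^S$ consist of the rows indexed by $S$. For $X\subset\mathbb{W}_A$, define

$$s(A,X)=\min\{|S|:\ X\subset\mathbb{W}_{A^S}\}.$$

Let $s_N(d)$ be the supremum of $s(A,X)$ over all $A$ and all sets $X\subset\mathbb{W}_A$ of at most $N$ nonzero signals. Let $t_k(d)$ be the supremum over all $A$ and all $k$-dimensional complex subspaces $X\subset\mathbb{W}_A$. The selection theorem gives $s_1(d)=t_1(d)=2d-1$ and $s_N(d)\le N(2d-1)$. We obtain the following.

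| Signals to be recovered | Worst-case number of rows |
|---|---|
| two signals | $\lfloor 8d/3\rfloor-2$ |
| $N$ signals, $N$ fixed | $Nd/(1-2^{-N})+O_N(1)$ |
| $N$ signals, $2^N>Nd+1$ | $N(d-1)$ |
| a subspace of fixed dimension $k\ge2$ | $\Theta_k(d^{2k-2})$ |
| a hyperplane | $2^{\Theta(d)}$ |
| all of $\mathbb{C}^d$ | $d^2$ |

The first two lines are attained by signals none of whose measurements vanishes. The examples for the next three lines use vanishing measurements. The last line is elementary and is included for comparison.

Section 2 gives recovery criteria. Section 3 treats finite sets, and Section 4 treats subspaces. Section 5 covers affine measurements, and Section 6 concludes.

### 1.1 Preliminaries

We write $\mathbf{i}=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$. The rows of $A$ are viewed as complex linear forms $a_1,\dots,a_m$. Let $\mathbb{H}_A$ be the set of signals at which no row vanishes. "Generic" means outside a proper algebraic subset. For a polynomial $q$, its order of vanishing at $w$ is denoted by $\mathrm{ord}_w\,q$.

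Put $\omega_j(x,y)=\mathrm{Im}\big(\overline{a_j(x)}\,a_j(y)\big)$. Then

$$a_j(y)\in\mathbb{R}a_j(x)\iff \omega_j(x,y)=0,\ \text{ and } a_j(y)=0\text{ if }a_j(x)=0. \tag{1}$$

The $\omega_j$ are imaginary parts of Hermitian forms, so their real span has dimension at most $d^2$. Throughout, $S_0\subset[m]$ indexes a basis of this span.

## 2 Recovery Criteria

For $x\ne0$, define the real subspace

$$K_A(x)=\{y\in\mathbb{C}^d:\ a_j(y)\in\mathbb{R}a_j(x)\text{ for all }j\}.$$

It contains $x$, and $K_A(cx)=cK_A(x)$ for complex $c\ne0$. Let $H_x$ be the real hyperplane of complex linear forms $\ell$ with $\ell(x)\in\mathbb{R}$. The first equivalence below restates [4, Lemma 1].

**Lemma 1.** For $x\neq0$, the following are equivalent:

(i) $x\in\mathbb{W}_A$;

(ii) $K_A(x)=\mathbb{R}x$;

(iii) the spaces $\mathbb{C}a_j\cap H_x$ span $H_x$ over $\mathbb{R}$.

**Proof:** If $y\in K_A(x)$, then $x+ty$ and $x$ have the same phases for small real $t$. So (i) implies (ii). Under (ii) we have $Ax\ne0$, since otherwise $\mathbf{i}x\in K_A(x)$. A signal with the same phases as $x$ is then $tx$ with $t$ real, and necessarily $t>0$. Finally, under the real pairing $\mathrm{Im}\,\ell(y)$, the annihilator of the span in (iii) is $K_A(x)$, and that of $H_x$ is $\mathbb{R}x$. $\square$

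A matrix recovering a nonzero signal has rank $d$ and also recovers $0$, so we may ignore the zero signal. Lines satisfying the analogue of (iii) for every hyperplane are studied in [6].

Call a two-dimensional real subspace of $\mathbb{C}^d$ a *null plane* if all $\omega_j$ vanish on it. By [1, Theorem 5], phase retrieval is possible exactly when there is no null plane.

**Lemma 2.** $\mathbb{W}_A=\mathbb{C}^d$ if and only if there is no null plane.

**Proof:** If $y\in K_A(x)\setminus\mathbb{R}x$, then $x$ and $y$ span a null plane. Conversely, in a null plane $P$ choose $x\ne0$ at which only the rows vanishing on all of $P$ vanish. Then $P\subset K_A(x)$ by (1). $\square$

**Proposition 1.** If $X\subset\mathbb{W}_A\cap\mathbb{H}_A$, then $s(A,X)\le d^2$. Moreover, $t_d(d)=d^2$.

**Proof:** The rows $S_0$ suffice in the first case by (1), and in the second by Lemma 2.

For the lower bound, take the $d^2$ rows $x_k$, $x_k+x_l$, $x_k+\mathbf{i}x_l$ with $k<l$. They recover all signals [4, Section 3]. Deleting $x_k+\mathbf{i}x_l$ creates the null plane spanned by $e_k,e_l$. Deleting $x_k+x_l$ creates the one spanned by $e_k,\mathbf{i}e_l$. Deleting $x_k$ creates the one spanned by $e_k$ and

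$$(1-\mathbf{i})\sum_{l<k}e_l+\mathbf{i}e_k-(1+\mathbf{i})\sum_{l>k}e_l.\qquad\square$$

## 3 Recovery of Finitely Many Signals

**Theorem 1.** For $d,N\ge2$,

$$\max\Big\{N(d-1),\ \frac{Nd}{1-2^{-N}}-N2^{N+1}\Big\}\ \le\ s_N(d)\ \le\ \frac{Nd}{1-2^{-N}}-N.$$

In particular, $s_N(d)=N(d-1)$ when $2^N>Nd+1$.

**Theorem 2.** For $d\ge2$, $s_2(d)=\lfloor 8d/3\rfloor-2$.

We first prove two lemmas. The first gives the upper bound.

**Lemma 3.** $s_N(d)\le f(N)$, where $f(n)=n(d-1)+nd/(2^n-1)$.

**Proof:** Let $S$ be minimal among the sets recovering the given signals. Every row in $S$ is indispensable for some signal. After relabelling, we can therefore partition $S$ into nonempty sets $E_1,\dots,E_n$, with $n\le N$, such that deleting any row of $E_i$ makes $x_i$ unrecoverable.

Let $U_i$ be the complex span of the rows in $E_1\cup\dots\cup E_i$. Put $r_i=\dim_{\mathbb{C}}U_i$ and $r_0=0$. We claim that

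$$2r_i\ge r_{i-1}+|E_i|+1. \tag{2}$$

Write $L_j=\mathbb{C}a_j\cap H_{x_i}$. Each $L_j$ contains a nonzero multiple of $a_j$. Hence the real span of the $L_j$ with $j\in E_1\cup\dots\cup E_{i-1}$ has dimension at least $r_{i-1}$. By Lemma 1, no $L_j$ with $j\in E_i$ lies in the span of those belonging to the other rows of $S$. Adding these spaces one at a time gives

$$r_{i-1}+|E_i|\le\dim_{\mathbb{R}}(U_i\cap H_{x_i}).$$

If some form in $U_i$ is nonzero at $x_i$, the right side is $2r_i-1$. Otherwise $L_j=\mathbb{C}a_j$ for all rows involved, so $r_i\ge r_{i-1}+|E_i|\ge1$. In both cases (2) holds.

Multiplying (2) by $2^{i-1}$ and summing gives

$$\sum_{i=1}^n2^{i-1}(|E_i|+1)\le2^nr_n\le2^nd.$$

This holds for every ordering of the $E_i$. Averaging over the orderings gives $(2^n-1)(|S|/n+1)\le2^nd$, that is, $|S|\le f(n)$. The sequence $n/(2^n-1)$ drops by at most $1/3$ at each step, so $f$ is increasing when $d\ge2$. $\square$

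For (2) to be nearly tight, the rows kept for one signal must behave like real measurements of each other signal. The next lemma turns such a configuration into a lower bound.

**Lemma 4.** Let $W_{j,\alpha}:\mathbb{C}^d\to\mathbb{C}^{M_j}$ be complex linear maps, where $j\in[N]$, $\alpha\in[g]$ and $M_j\ge1$. Given $\zeta_{ij\alpha}\in\{1,\mathbf{i}\}$ for $i\ne j$, put

$$R_i=\{x:\ W_{j,\alpha}x\in\zeta_{ij\alpha}\mathbb{R}^{M_j}\text{ for all }j\ne i\text{ and all }\alpha\}.$$

Suppose that for every $i$:

(a) $W_{j,\alpha}R_i=\zeta_{ij\alpha}\mathbb{R}^{M_j}$ for all $j\neq i$ and all $\alpha$;

(b) each $W_{i,\alpha}R_i$ has real codimension at most one in $\mathbb{C}^{M_i}$;

(c) the map $x\mapsto(W_{i,\alpha}x)_\alpha$ is injective on $R_i$.

Then there are $A$ and $x_1,\dots,x_N\in\mathbb{W}_A\cap\mathbb{H}_A$ with

$$s(A,\{x_1,\dots,x_N\})\ge\sum_{i=1}^N(\dim_{\mathbb{R}}R_i-g).$$

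**Proof:** On $\mathbb{C}^M$, let $B$ have the rows $w_1,\dots,w_M$ and $w_1+w_l$ for $l\ge2$. Two facts follow from the definition of $K_B$.

- If $w_1\neq0$ and $\mathrm{Im}(\bar w_1w_l)\ne0$ for all $l\geq2$, then $w\in\mathbb{H}_B$ and $K_B(w)=\mathbb{R}w$.
- If $w\in\zeta\mathbb{R}^M\cap\mathbb{H}_B$, then $K_B(w)=\zeta\mathbb{R}^M$.

Let $E_j$ consist of the rows of $BW_{j,\alpha}$ for all $\alpha$, and let $A_0$ have the rows $E_1,\dots,E_N$. Choose $x_i$ generic in $R_i$. Neither $w_1$ nor $\mathrm{Im}(\bar w_1w_l)$ vanishes on a real hyperplane. So by (b) the first fact applies to $W_{i,\alpha}x_i$. By (a) the second applies to $W_{j,\alpha}x_i$ for $j\ne i$. Hence $x_i\in\mathbb{H}_{A_0}$ and

$$K_{A_0}(x_i)=\{y\in R_i:\ W_{i,\alpha}y\in\mathbb{R}W_{i,\alpha}x_i\text{ for all }\alpha\}.$$

By (c), this space has dimension at most $g$.

For real-linearly independent $x,y$, the function $\mathrm{Im}(\overline{a(x)}a(y))$ is a nonzero polynomial in $a$. Thus a generic new row lowers each of these $N$ dimensions that exceeds one. Append $g-1$ generic rows to obtain $A$. Then all $x_i$ lie in $\mathbb{W}_A\cap\mathbb{H}_A$.

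Suppose $A^S$ recovers $x_i$. The rows in $E_j$ with $j\ne i$ impose no condition on $R_i$, and each other row imposes one real equation. Therefore

$$1\ge\dim R_i-|S\cap E_i|-(g-1).$$

Summing over $i$ proves the lemma. $\square$

**Proof of Theorem 1:** The upper bound is Lemma 3.

For the bound $N(d-1)$, identify $\mathbb{C}^d$ with the polynomials of degree less than $d$. Take disjoint sets $T_1,\dots,T_N\subset\mathbb{R}$ of size $d-1$, and let the rows be the evaluations at their points. Put $x_i(z)=\prod_{t\in T_i}(z-t)$. The rows in $T_i$ force $K_A(x_i)\subset\mathbb{C}x_i$, and any other row reduces this to $\mathbb{R}x_i$. If the row $t\in T_i$ is deleted, then $x_i(z)/(z-t)$ satisfies all remaining conditions at $x_i$. So every row is needed.

For the other bound we may assume $M=\lfloor d/(2^N-1)\rfloor\ge1$, since otherwise the bound is negative. First let $d=(2^N-1)M$. Write a signal as $(x_T)$, with a block $x_T\in\mathbb{C}^M$ for each nonempty $T\subset[N]$. For $U\subset[N]\setminus\{j\}$, define the Walsh–Hadamard sums

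$$W_{j,U}x=\sum_{T\ni j}(-1)^{|T\cap U|}x_T.$$

Thus $g=2^{N-1}$. Put $\zeta_{ijU}=\mathbf{i}$ if $i\in U$, and $\zeta_{ijU}=1$ otherwise. For $i\ne j$ we have

$$W_{j,U}x=\sum_{T\ni j,\ T\not\ni i}(-1)^{|T\cap U|}\big(x_T\pm x_{T\cup\{i\}}\big),$$

with the minus sign exactly when $i\in U$. The Walsh–Hadamard matrix is real and invertible. So the conditions defining $R_i$ say that all these sums $x_T+x_{T\cup\{i\}}$ are real and all the differences are imaginary. That is,

$$R_i=\{x:\ x_{T\cup\{i\}}=\overline{x_T}\text{ for all nonempty }T\not\ni i\}.$$

Condition (a) follows by varying only $x_{\{j\}}$ and $x_{\{i,j\}}$. The blocks $x_T$ with $T\ni i$ are free coordinates on $R_i$, and $(W_{i,U})_U$ is an invertible transform of them. This gives (b), (c) and $\dim R_i=2^NM$. Lemma 4 yields an example needing at least $N2^N(M-\tfrac12)$ rows.

To raise the dimension by one, fix a row $h$ of the example. Add a coordinate $z$ and the rows $z$ and $z+h(x)$, and extend $x_i$ by $z=\mathbf{i}h(x_i)$. For each $y$, exactly one value of the new coordinate satisfies both new conditions at $x_i$. Hence the extended signals are recoverable and have no zero measurement. Moreover, the old rows in any successful selection must recover the old signals. Repeating this step, we obtain for general $d$

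$$s_N(d)\ge N2^N\big(M-\tfrac12\big)\ge\frac{Nd}{1-2^{-N}}-N2^{N+1}.$$

Finally, if $2^N>Nd+1$, then $f(N)<N(d-1)+1$. $\square$

**Proof of Theorem 2:** Lemma 3 gives $s_2(d)\le8d/3-2$. Put $c=\lceil d/3\rceil$ and write $d=p_1+c+p_2$ with $p_1,p_2\in\{c-1,c\}$. Write $x=(v_1,u,v_2)$ accordingly, and define

$$W_jx=\big(u'+v_j,\ \mathbf{i}(u'-v_j),\ u''\big)\in\mathbb{C}^{c+p_j},$$

where $u'$ consists of the first $p_j$ entries of $u$, and $u''$ of the rest. Apply Lemma 4 with $g=1$ and all $\zeta=1$.

The space $R_1$ is defined by $v_2=\overline{u'}$ and by $u''$ being real, where $u$ is split according to $p_2$. Condition (a) holds because $W_2$ is onto. The map $W_1$ is an invertible function of $(v_1,u)$. This pair determines a point of $R_1$ and is subject to $c-p_2\le1$ real conditions, so (b) and (c) hold. The same applies to $R_2$. Therefore

$$s_2(d)\ge(2d-c-p_2-1)+(2d-c-p_1-1)=3d-c-2=\lfloor8d/3\rfloor-2.\qquad\square$$

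## 4 Subspace Recovery

We now recover all signals in a subspace $X$. As in the definition of $\mathbb{W}_A$, each must be distinguished from all other signals in $\mathbb{C}^d$.

**Theorem 3.** For $2\le k\le d$,

$$\binom{d-k}{2k-2}\le t_k(d)\le k(4d)^{2k-2}.$$

**Theorem 4.** For $2\le k<d$,

$$\frac1k\binom{2k-2}{k-1}\le t_k(d)\le4d\cdot9^{d+k}.$$

In particular, $t_{d-1}(d)=2^{\Theta(d)}$.

### 4.1 Lower Bounds

**Proof of the lower bound in Theorem 3:** Put $n=d-k$ and $p=2k-2$. We may assume $n\ge p$. Choose generic complex linear forms $\ell_i$ on $\mathbb{C}^{k-1}\cong\mathbb{R}^p$ and generic real numbers $\beta_i$, for $i\in[n]$. The real hyperplanes $\Pi_i=\{z:\mathrm{Im}\,\ell_i(z)=\beta_i\}$ are in general position. Thus each $p$-set $T\subset[n]$ determines one intersection point $z_T$, and no $p+1$ hyperplanes meet. Moreover,

$$\ell_i(z_T-z_{T'})\ne0\qquad\text{when }T\ne T'\text{ and }i\in T\cap T'. \tag{3}$$

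Indeed, take $j\in T\setminus T'$. Changing $\beta_j$ fixes $z_{T'}$ and moves $z_T$ along a generic line in $\Pi_i$, on which $\ell_i$ is not constant.

Use coordinates $(x_0,z,u)\in\mathbb{C}\times\mathbb{C}^{k-1}\times\mathbb{C}^n$, and let $X=\{u=0\}$. The matrix $A$ has four groups of rows:

1. the $k^2$ rows of Proposition 1 in the variables $(x_0,z)$;
2. $u_i+x_0$, for $i\in[n]$;
3. $\sum_{j=1}^nj^lu_j+\mathbf{i}x_0$, for $0\le l\le p-2$;
4. $a_{T,i}=u_i+\ell_i(z-x_0z_T)$, for each $p$-set $T$ and each $i\in T$.

Let $x=(x_0,z,0)\ne0$ and $y\in K_A(x)$. By group 1, after subtracting a real multiple of $x$ we have $y=(0,0,v)$. If $x_0=0$, group 2 gives $v=0$. Otherwise rescale so that $x_0=1$. Group 2 makes $v$ real, and group 3 then gives

$$\sum_jj^lv_j=0\qquad(0\le l\le p-2). \tag{4}$$

By the Vandermonde determinant, a nonzero solution has at least $p$ nonzero entries. If $z\notin\Pi_i$, then $a_{T,i}(x)$ is not real, so $v_i=0$. Thus $v\ne0$ requires $z=z_T$ for some $T$, with $v$ supported on $T$. But then $a_{T,i}(x)=0$ for all $i\in T$, which forces $v=0$. Hence $X\subset\mathbb{W}_A$.

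Now fix $T$ and delete all rows $a_{T,i}$. Let $x=(1,z_T,0)$ and $y=(0,0,v)$, where $v$ is a nonzero real solution of (4) supported on $T$. Then $y$ satisfies the conditions from groups 1–3. A remaining row $a_{T',i}$ vanishes at $y$ if $i\notin T$. If $i\in T$, it is real at $y$, and real and nonzero at $x$ by (3). So $x$ is no longer recoverable.

Every successful selection therefore contains one of the rows $a_{T,i}$ for each of the $\binom np$ sets $T$. $\square$

For Theorem 4 we use the following case of a theorem of Sottile [15, Theorem C and Corollary 3.3]. For $d\ge3$, there are subspaces $L_1,\dots,L_{2d-4}\subset\mathbb{R}^d$ of codimension two such that exactly

$$C=\frac1{d-1}\binom{2d-4}{d-2}$$

two-dimensional subspaces of $\mathbb{R}^d$ meet every $L_j$ nontrivially.

**Proof of the lower bound in Theorem 4:** It suffices to treat $d=k+1$. Further coordinates can be added as rows and set to zero on $X$.

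Let $P_1,\dots,P_C$ be the planes in Sottile's theorem. Choose a generic real linear form $h$, and let $X$ be its kernel in $\mathbb{C}^d$. Then the intersections $P_i\cap X=\mathbb{R}x_i$ are distinct lines, and $x_i\in L_j$ only if $P_i\subset L_j$. The rows of $A$ are:

1. finitely many real forms, none vanishing at any $x_i$, whose squares span all real quadratic forms;
2. complex forms $b_j$ with $\ker b_j\cap\mathbb{R}^d=L_j$;
3. real forms $c_1,\dots,c_C$, where $c_i$ vanishes at $x_i$, but not on $P_i$ and not at any other $x_{i'}$.

Suppose $0\ne x\in X$ and $y\in K_A(x)\setminus\mathbb{R}x$. By group 1, the quadratic form $\mathrm{Im}\big((r\cdot\bar x)(r\cdot y)\big)$ vanishes for all $r\in\mathbb{R}^d$. So we have the polynomial identity

$$(r\cdot\bar x)(r\cdot y)=(r\cdot x)(r\cdot\bar y).$$

By unique factorization, $x$ is a complex multiple of $y$ or of $\bar x$. In the first case the identity makes the multiple real, which is excluded. In the second case we multiply $x$ and $y$ by a common scalar to make $x$ real. The identity then makes $y$ real.

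By group 2, the plane spanned by $x$ and $y$ meets every $L_j$. So it is some $P_i$, and $x\in\mathbb{R}x_i$. Then $c_i(x)=0\ne c_i(y)$, a contradiction. Hence $X\subset\mathbb{W}_A$.

Every row maps $P_i$ into a real line. Every row except $c_i$ is either nonzero at $x_i$ or zero on $P_i$. After deleting $c_i$, all of $P_i$ therefore satisfies the conditions at $x_i$. So all $C$ rows $c_i$ are needed. $\square$

### 4.2 Upper Bounds

A few rows recover the generic point of any irreducible algebraic set of recoverable signals. We apply this repeatedly to the exceptional sets and count the sets that occur. Bézout's theorem does not count them directly, because the real points of a complex variety may all lie in its singular locus. The next lemma supplies the count.

Related real Bézout estimates appear in [2, 13]. The proof borrows two ideas: specialization of conormal varieties [14], and counting their real points modulo two [7].

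**Lemma 5.** Let $n,D\ge1$. Suppose each irreducible real algebraic set $Y\subset\mathbb{R}^n$ of positive dimension is assigned a polynomial $q_Y$ of degree at most $D+1$, nonnegative on $\mathbb{R}^n$ and not identically zero on $Y$. Then there are a family $\mathcal{F}$ of at most $nD^{n-1}$ such sets and a finite set $P\subset\mathbb{R}^n$ with the following properties.

(a) Every $w\notin P$ lies in some $Y\in\mathcal{F}$ with $q_Y(w)\ne0$.

(b) Every $w\in P$ lies in some $Y_w\in\mathcal{F}$ with $q_{Y_w}(w)=0$, and

$$\sum_{w\in P}\big(\mathrm{ord}_w\,q_{Y_w}-1\big)\le D^n.$$

In particular $|P|\le D^n$, since a zero of a nonnegative polynomial has order at least two.

We use the following standard facts. Let $G\subset\mathbb{C}^r\times\mathbb{P}^1$ be an irreducible variety of dimension $n+1$ dominating $\mathbb{P}^1$, with fibres $G_T$. Write its fibre at infinity as the cycle $\sum m_\alpha\Gamma_\alpha$. Each $\Gamma_\alpha$ has dimension $n$.

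- **(F1)** For generic $T$, we have $\sum m_\alpha\deg\Gamma_\alpha\le\deg G_T$. This is conservation of degree in the projective closure [8, Chapter 10].
- **(F2)** Over a generic point of $\Gamma_\alpha$, the normalization of $G$ consists of smooth sheets. Each has coordinates $(s,\tau)\in\mathbb{C}^n\times\mathbb{C}$ with $1/T=\tau^e$, and its slice $\tau=0$ parametrizes $\Gamma_\alpha$ locally. The exponents $e$ add up to $m_\alpha$ [8, Chapter 1].
- **(F3)** A polynomial differential form vanishing on the smooth part of a variety pulls back to zero under every analytic map into that variety. This follows from resolution of singularities.

We also use the curve selection lemma, and the fact that a real algebraic curve has an even number of half-branches at each point [3].

**Proof of Lemma 5:** Work in $\mathbb{C}^{2n}$ with coordinates $(z,\xi)$. Call an irreducible $n$-dimensional variety $\Gamma$ *conormal* if it is invariant under scaling of $\xi$ and $\sum d\xi_i\wedge dz_i$ vanishes on it. Contracting with the scaling vector field shows that

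$$\xi\cdot dz=0\quad\text{on }\Gamma. \tag{5}$$

Let $\delta(\Gamma)$ be the degree of $\Gamma$ after embedding $\mathbb{C}^{2n}$ by $\xi$ and all monomials in $z$ of degrees $1,\dots,D$. Then $\delta(\{\xi=0\})=D^n$.

If $z$ is not constant on $\Gamma$, then $\delta(\Gamma)\ge D$. To see this, choose $n$ coordinates algebraically independent on $\Gamma$, the first being some $z_i$. Impose a generic equation of degree $D$ on the first, and give the others generic values. This is a finite linear section with at least $D$ points.

*Step 1: a tree of varieties.* The nodes will be conormal varieties with Zariski dense real points. The root is $\{\xi=0\}$. For a node $\Gamma$, let $Y_\Gamma$ be the real part of the Zariski closure of $z(\Gamma)$. It is an irreducible real algebraic set. If it is a point $w$, then $\Gamma=\{w\}\times\mathbb{C}^n$. We call this a *point node* and give it no children.

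Otherwise put $q=q_{Y_\Gamma}$. Let $G\subset\mathbb{C}^{2n}\times\mathbb{P}^1$ be the closure of

$$\{(z,\ \xi+T\nabla q(z),\ T):\ (z,\xi)\in\Gamma,\ T\in\mathbb{C}\},$$

and let $\sum m_\alpha\Gamma_\alpha$ be its fibre at infinity. Since $\deg\nabla q\le D$, the map $\xi\mapsto\xi+T\nabla q(z)$ is affine in the embedding above. Thus (F1) gives

$$\sum_\alpha m_\alpha\delta(\Gamma_\alpha)\le\delta(\Gamma). \tag{6}$$

For $T\ne0,\infty$, the forms $\sum d\xi_i\wedge dz_i$ and $dq-T^{-1}\xi\cdot dz$ vanish on $G_T$. Letting $\tau\to0$ in (F2), we see that $\sum d\xi_i\wedge dz_i$ and $dq$ vanish on each $\Gamma_\alpha$. Also, $G$ is invariant under scaling $\xi$ and $T$ together. Hence each $\Gamma_\alpha$ is conormal, and $q$ is constant on it.

The children of $\Gamma$ are those $\Gamma_\alpha$ that have dense real points and on which $q=0$. The dimension of $z(\Gamma)$ strictly drops from parent to child, so the tree is finite.

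Let $\mathcal{F}$ consist of the sets $Y_\Gamma$ of the non-point nodes. These nodes lie in at most $n$ generations. By (6), each generation has at most $D^{n-1}$ of them. So $|\mathcal{F}|\le nD^{n-1}$.

*Step 2: proof of (b).* Let $P$ be the set of points $w$ given by point nodes. For each, choose one such node $\Gamma_\alpha$, with parent $\Gamma$, and put $Y_w=Y_\Gamma$. By (6) and induction on the tree, the multiplicities $m_\alpha$ of all point nodes add up to at most $D^n$. It remains to show that $m_\alpha\ge\mathrm{ord}_w\,q-1$.

On a sheet from (F2) we have $z-w=O(\tau)$, so $T\nabla q(z)=O(\tau^{\mathrm{ord}_wq-1-e})$. Suppose $e<\mathrm{ord}_w\,q-1$. Letting $\tau\to0$ in $(z,\xi-T\nabla q(z))\in\Gamma$ puts an open part of $\{w\}\times\mathbb{C}^n$ in $\Gamma$. This is impossible, as $\Gamma$ is not a point node. Hence $m_\alpha\ge e\ge\mathrm{ord}_w\,q-1$.

*Step 3: an isolation property.* Fix $w\in\mathbb{R}^n$ and put $\pi(z,\xi)=z+\xi$. Consider a non-point node with $q(w)=0$. We claim that for a sufficiently small open ball $B\subset\mathbb{R}^{2n}$ about $(w,0)$,

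$$G_T\cap\overline B\cap\pi^{-1}(w)\subset\{(w,0)\}\qquad\text{for all }T\in[0,\infty]. \tag{7}$$

Otherwise, compactness of $[0,\infty]$ and curve selection give a real analytic arc $(z(t),\,w-z(t),\,T(t))$ in $G$ with $z(0)=w$. For $t>0$ it satisfies $z(t)\ne w$ and $T(t)\in[0,\infty]$.

If $T(t)\equiv\infty$, then (5) on some $\Gamma_\alpha$, together with (F3), makes $|z(t)-w|$ constant. This is a contradiction. Otherwise (5) on $\Gamma$ gives, for small $t>0$,

$$\frac12\frac{d}{dt}|z(t)-w|^2+T(t)\frac{d}{dt}q(z(t))=0.$$

The first term is positive for small $t>0$. The second is nonnegative, since $q(z(t))$ is analytic, nonnegative and zero at $t=0$. This contradiction proves (7).

*Step 4: proof of (a).* List all nodes, together with all components $\Gamma_\alpha$ arising in Step 1. Choose one ball $B$ that satisfies (7) for every relevant node and misses every listed variety not containing $(w,0)$. Then choose a generic $u\in\mathbb{R}^n$ very close to $w$, and put

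$$\nu(\Gamma)=|\Gamma\cap B\cap\pi^{-1}(u)|$$

for each listed variety. By genericity, the points counted are generic points of $\Gamma$ at which $\pi|_\Gamma$ is a local isomorphism. In particular, if $\nu(\Gamma)>0$, then $\Gamma$ has dense real points and contains $(w,0)$. The root has $\nu=1$.

For a non-point node with $q(w)=0$, we claim that

$$\nu(\Gamma)\equiv\sum_\alpha m_\alpha\nu(\Gamma_\alpha)\pmod2. \tag{8}$$

Since $u$ is generic, $G\cap\{\pi=u\}$ is empty or a curve meeting the singular locus of $G$ in finitely many points. By (7) and compactness, it misses $\partial B\times[0,\infty]$. Its real part in $B\times[0,\infty]$ is therefore a finite graph. We compute the parities of the vertex degrees.

- Vertices with $0<T<\infty$ have even degree.
- The $\nu(\Gamma)$ vertices with $T=0$ have degree one, by the implicit function theorem.
- A vertex on $\Gamma_\alpha$ has degree congruent to $m_\alpha$. Indeed, by (F2), exactly $m_\alpha$ complex points of the curve approach it as $T\to+\infty$, and the non-real ones come in conjugate pairs.

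The sum of all degrees is even, which gives (8).

Now start at the root and suppose we have reached a node $\Gamma$ with $\nu(\Gamma)$ odd. Then $w\in Y_\Gamma$. If $\Gamma$ is a point node, then $w\in P$. If $q_{Y_\Gamma}(w)\ne0$, then (a) holds for $w$. Otherwise (8) gives a component $\Gamma_\alpha$ with $\nu(\Gamma_\alpha)$ odd. It has dense real points, and the constant value of $q$ on it is $q(w)=0$. So it is a child, and we continue from it. The process ends because the tree is finite. $\square$

**Lemma 6.** Let $h$ be a complex linear form. Let $Z\subset\{h=1\}$ be a real affine subspace of dimension $n\ge1$ contained in $\mathbb{W}_A$. Then

$$s(A,Z)\le d^2+(n/4+1)(4d)^n.$$

**Proof:** Let $Y\subset Z$ be an irreducible real algebraic set. Among the rows vanishing identically on $Y$, choose a basis $S_Y$ of their complex span. Then $|S_Y|\le d$. For $x\in Z$, let $M_Y(x)$ be the real matrix, with $2d$ columns, of the following system in $y$:

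$$\omega_j(x,y)=0\ \ (j\in S_0),\qquad a_j(y)=0\ \ (j\in S_Y),\qquad\mathrm{Re}\,h(y)=0.$$

Its entries are affine in $x$. Let $q_Y$ be the sum of the squares of its $2d\times2d$ minors, so $\deg q_Y\le4d$.

At a generic $x\in Y$, only the rows vanishing on all of $Y$ vanish. By (1), the kernel of $M_Y(x)$ is then $K_A(x)\cap\{\mathrm{Re}\,h=0\}=\{0\}$. So $q_Y$ is not identically zero on $Y$. For every $x\in Y$,

$$K_{A^{S_0\cup S_Y}}(x)\subset\mathbb{R}x\oplus\ker M_Y(x). \tag{9}$$

Apply Lemma 5 with $D=4d$, and select $S_0$ and all $S_Y$ with $Y\in\mathcal{F}$. By (9), these rows recover every point outside $P$.

For $w\in P$, let $r\ge1$ be the nullity of $M_{Y_w}(w)$. At most $r$ further rows recover $w$, because some row of $A$ lowers the dimension of the left side of (9) as long as it exceeds one. Each minor vanishes to order at least $r$ at $w$, so $r\le2r-1\le\mathrm{ord}_w\,q_{Y_w}-1$. The total number of rows is at most

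$$d^2+dn(4d)^{n-1}+(4d)^n.\qquad\square$$

**Proof of the upper bound in Theorem 3:** Fix a basis of $X$. After multiplication by a complex scalar, the last nonzero coordinate of a nonzero signal equals one. So it suffices to recover one point and, for $l=2,\dots,k$, an affine space of real dimension $2l-2$. By the selection theorem and Lemma 6,

$$s(A,X)\le2d-1+\sum_{l=2}^k\Big(d^2+\frac{l+1}2(4d)^{2l-2}\Big)\le k(4d)^{2k-2}.\qquad\square$$

**Proof of the upper bound in Theorem 4:** Say that row $j$ *excludes* a pair $(x,y)$ if $a_j(y)\notin\mathbb{R}a_j(x)$. By Lemma 1, a selection recovers $X$ exactly when it excludes every real-linearly independent pair in $X\times\mathbb{C}^d\cong\mathbb{R}^n$. Here $n=2d+2k$. For an irreducible real algebraic set $Y$ in this space, define $q_Y$ as follows.

- If $Y$ contains no independent pair, put $q_Y=1$.
- Otherwise, if some $\omega_j$ is not identically zero on $Y$, put $q_Y=\omega_j^2$.
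- Otherwise, take a row $j$ excluding a generic pair in $Y$. By (1), $a_j(x)$ vanishes identically on $Y$ and $a_j(y)$ does not. Put $q_Y=|a_j(y)|^2$.

In the last two cases, row $j$ excludes every point of $Y$ at which $q_Y\ne0$. Apply Lemma 5 with $D=3$. At most one row is needed for each member of $\mathcal{F}$ and each point of $P$. Hence

$$s(A,X)\le n3^{n-1}+3^n\le4d\cdot9^{d+k}.\qquad\square$$

**Remark 1.** Lemma 2 explains why a hyperplane can need far more rows than the whole space. A matrix recovering all of $\mathbb{C}^d$ has no null plane, and this property depends only on the span of the $\omega_j$. A matrix recovering a hyperplane may have exponentially many null planes crossing it. Each crossing can require its own vanishing measurement.

## 5 Affine Measurements

Suppose now that we observe $\mathrm{sign}(Ax+b)$ and require exact recovery. One signal needs at most $2d$ rows [4, Theorem 16]. Define $s'_N(d)$ and $t'_k(d)$ as before, using affine measurements and, for $t'_k(d)$, complex affine subspaces of dimension $k$.

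**Theorem 5.** For fixed $N\ge2$ and fixed $k\ge1$,

$$s'_N(d)=\frac{Nd}{1-2^{-N}}+O_N(1),\qquad t'_k(d)=\Theta_k(d^{2k}).$$

**Proof:** Let $\widetilde A$ be the matrix $[A\ b]$ with the row $(0,\dots,0,1)$ appended. By the definitions, $x$ is exactly recoverable from $\mathrm{sign}(Ax+b)$ if and only if $(x,1)\in\mathbb{W}_{\widetilde A}$. The upper bounds now follow from Lemmas 3 and 6 in dimension $d+1$.

For the first lower bound, take the Walsh–Hadamard example of Theorem 1 in dimension $d+1$. No measurement of its signals vanishes. We may therefore make one row the last coordinate and rescale each signal so that this coordinate is one. Passing to the affine system saves at most that one row.

For the second, take the example of Theorem 3 with parameters $d+1$ and $k+1$, and set $x_0=1$. The form $x_0$ is a row of group 1, and all signals $(1,z_T,0)$ remain. So $\binom{d-k}{2k}$ rows of group 4 are still needed. $\square$

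## 6 Conclusion

The selection theorem of Chen and Ng cannot be made uniform with a number of rows linear in $d$. For a fixed number $N$ of signals, the sharp coefficient of $d$ is $N/(1-2^{-N})$. For subspaces of fixed dimension $k\ge2$, the sharp exponent of $d$ is $2k-2$, and for hyperplanes the growth is exponential.

We have not determined the exact value of $s_N(d)$ when $N\ge3$ and $2^N\le Nd+1$. The base of the exponential for hyperplanes also remains open; Theorem 4 places it between $4$ and $81$.

## References

[1] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. *Applied and Computational Harmonic Analysis*, 37(1):106–125, 2014.

[2] S. Barone and S. Basu. On a real analog of Bezout inequality and the number of connected components of sign conditions. *Proceedings of the London Mathematical Society*, 112, 2016.

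[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] J. Chen and M. K. Ng. On measurement number of phase-only signal reconstruction. arXiv:2109.04365, 2021. Later retitled *Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond*. Our numbering follows the version with the original title.

[5] A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Applied and Computational Harmonic Analysis*, 38(2):346–356, 2015.

[6] S. L. Fancsali and P. Sziklai. Lines in higgledy-piggledy arrangement. *Electronic Journal of Combinatorics*, 21(2):P2.56, 2014.

[7] J. H. G. Fu and C. McCrory. Stiefel–Whitney classes and the conormal cycle of a singular variety. *Transactions of the American Mathematical Society*, 349, 1997.

[8] W. Fulton. *Intersection Theory*. Second edition, Springer, 1998.

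[9] J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968. (An alternative source for the two facts cited from [3].)

[10] M. Hayes, J. Lim, and A. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 28(6):672–680, 1980.

[11] T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Communications in Mathematical Physics*, 318, 2013.

[12] L. Jacques and T. Feuillen. The importance of phase in complex compressive sensing. arXiv:2001.02529, 2020.

[13] M.-F. Roy and N. Vorobjov. The complexification and degree of a semi-algebraic set. *Mathematische Zeitschrift*, 239, 2002.

[14] C. Sabbah. Quelques remarques sur la géométrie des espaces conormaux. *Astérisque*, 130, 1985.

[15] F. Sottile. Explicit enumerative geometry for the real Grassmannian of lines in projective space. arXiv:alg-geom/9510017, 1995.
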